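\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}

\title{\Large\bf Sharp Limits for Quantum Filter Banks\\ beyond Nondemolition Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a bank of $\n$ quantum filters can locate one coupling strength or one Hamiltonian parameter of a finite-dimensional jump--diffusion stochastic master equation, in the long-time limit and in the worst case over models. Under quantum nondemolition (QND) measurements, the admissible grids of Liang, Xiao, Dong and Petersen give accuracy of order $1/\n$. We drop the QND structure and assume only a norm bound on the operator carrying the parameter and a quadratic identifiability condition. For every finite grid we construct a homodyne model, arbitrarily close to a QND model and of dimension linear in the grid size, in which the bank selects its smallest candidate for every off-grid coupling strength. Randomly jittering the grid restores the accuracy $\mathcal O(1/\n)$ for coupling strengths, uniformly in the dimension. For $C\le r\le c\,\n$, its worst-case probability of erring by more than $r$ cells is $\exp(-\Theta(r^2\log r))$, and no choice of candidates made independently of the record improves this order. For a Hamiltonian parameter, the best accuracy of such a choice is of order $\n^{-1/2}$, and the lower bound already holds for four-level systems.
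\end{abstract}

\section{Introduction}

The state of a continuously observed open quantum system, conditioned on the measurement record, obeys a stochastic master equation (SME)~\cite{BH}. When a coefficient of this equation is unknown, a standard remedy is to run one filter for each of finitely many candidate values and to weight the filters by their likelihoods~\cite{GW,CG}. Such banks have been used on experimental data, with the grid of candidates refined in stages~\cite{Six}.

The true value, however, usually lies between the candidates. In discrete time, Bompais, Amini and Pellegrini~\cite{BAP} proved that an identifiable true value is selected when it belongs to the grid. They observed that the bank otherwise minimizes a relative entropy rate (see also~\cite{Tsang}), and proposed a heuristic refinement that relies on this rate being monotone on each side of the true value. Liang, Xiao, Dong and Petersen~\cite{LXDP} obtained off-grid guarantees for jump--diffusion SMEs under quantum nondemolition (QND) measurements, building on~\cite{BP}. When their grid conditions hold, $\n$ filters locate the parameter to within $\mathcal O(1/\n)$. They leave the extension to general measurements as future work. The recent consistency theorem of~\cite{KN} concerns a different regime, with many trajectories of fixed duration.

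In this work we determine how far the accuracy obtained in~\cite{LXDP} extends. We consider a single unknown parameter and the long-time behaviour of the weights. The system has arbitrary finite dimension, and no mixing, purification or dark counts are assumed. We require that the operator multiplying the parameter has bounded norm, and that a value at distance $d$ from the truth is rejected at rate at least $\kappa d^2$ once $d$ is at least the mesh $h$ of a uniform grid (Assumption~\ref{asm:sep}).

There are three conclusions. First, no deterministic grid survives the removal of the QND assumption. Given any finite grid, there is an arbitrarily small perturbation of a QND model, of dimension linear in the grid size, for which the bank returns the same candidate for every off-grid coupling strength (Theorem~\ref{thm:det}). Second, for coupling strengths, drawing one candidate uniformly from each cell restores the QND order of accuracy (Theorem~\ref{thm:upper}). In the range $C\le r\le c\,\n$, the error exceeds $rh$ with probability at most $\exp(-cr^2\log r)$, while every random grid chosen independently of the record makes such an error with probability at least $\exp(-Cr^2\log r)$ on some model (Theorem~\ref{thm:tail}). Third, for a Hamiltonian parameter, which QND measurements cannot identify~\cite[Section~3.5]{LXDP}, the optimal worst-case accuracy of such grids is only of order $\n^{-1/2}$ (Theorems~\ref{thm:upper} and~\ref{thm:ham}). The lower bounds are limits of the filter-bank method, and do not apply to arbitrary estimators.

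The upper bounds come from continuing the likelihood to complex parameter values. For hidden Markov models, complex continuation has been used under positivity or mixing conditions to prove analyticity of entropy rates~\cite{HM,TD}. Here we use it to obtain a growth bound that needs no such conditions, by a stochastic version of the two-sided master equation of~\cite{GM}. We combine this bound with a variant of Cartan's minimum modulus estimate~\cite[Lecture~11]{Levin}, a tool familiar from the theory of Lyapunov exponents~\cite{GS}.

The paper is arranged as follows. Section~\ref{sec:lik} sets up the problem and proves the upper bounds. Section~\ref{sec:low} contains the three constructions. Two technical lemmas are proved in the appendices.

\textbf{Notation.} We write $\ii$ for the imaginary unit, $\Id$ for the identity, $\|\cdot\|$ for the operator norm, and $\mathsf X,\mathsf Z$ for the Pauli matrices. The prior interval is $I=[\underline\lambda,\bar\lambda]\subset(0,\infty)$, and $h=|I|/\n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $I$ and may change from line to line.

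\section{Asymptotic properties of the likelihood}\label{sec:lik}

\subsection{Linear master equations and filter banks}

We use the model of~\cite{LXDP} without its QND assumption. On a finite-dimensional Hilbert space $\mathbb H$, let $\mathcal D_V(\rho)=V\rho V^*-\frac12V^*V\rho-\frac12\rho V^*V$ and
\begin{align*}
\mathcal L(\rho)&=-\ii[H,\rho]+\textstyle\sum_k\gamma_k\mathcal D_{L_k}(\rho)+\sum_k\iota_k\mathcal D_{C_k}(\rho)+\sum_k\mathcal D_{A_k}(\rho),\\
\mathcal J_k(\rho)&=\theta_k\rho+\textstyle\sum_{\bar k}\zeta_{k,\bar k}\,\iota_{\bar k}\,C_{\bar k}\rho C_{\bar k}^*.
\end{align*}
The sums are finite, all scalar coefficients are nonnegative, and $\sum_k\zeta_{k,\bar k}\le1$. The homodyne efficiencies are $\eta_k\in[0,1]$. Let $\QQ$ be the law under which the records $Y_k$ and $\mathsf N_k$ are independent Wiener and unit-rate Poisson processes. The linear SME is
\begin{equation}\label{eq:lin}
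d\sigma=\mathcal L(\sigma)\,dt+\sum_k\sqrt{\eta_k\gamma_k}\,(L_k\sigma+\sigma L_k^*)\,dY_k+\sum_k\big(\mathcal J_k(\sigma)-\sigma\big)(d\mathsf N_k-dt),
\end{equation}
with left limits on the right-hand side. Its propagator $\Phi_t$ preserves positivity. For a state $\rho$, the record up to time $t$ has density $\Tr\,\Phi_t(\rho)$ with respect to $\QQ$, and normalizing $\Phi_t(\rho)$ gives the quantum filter~\cite{BH}.

A \emph{model} is a family of such equations, indexed by $x\in I$, of one of two types.
\begin{itemize}
\item \emph{Coupling type:} $\gamma_1=x^2$ with $\|L_1\|\le2$, or $\iota_1=x^2$ with $\|C_1\|\le2$.
\item \emph{Hamiltonian type:} $H=H_0+xH_1$ with $H_0,H_1$ Hermitian and $\|H_1\|\le1$.
\end{itemize}
All other coefficients are known and unrestricted. We denote by $\lambda$ the true value of $x$, by $\rho_0$ the true initial state, and by $\PP$ the resulting law of the record.

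The filters start from a state $\hat\rho_0>0$, and the likelihood of $x$ is $\ell_t(x)=\Tr\,\Phi^x_t(\hat\rho_0)$. Since $\rho_0\le c_0\hat\rho_0$ with $c_0=\|\hat\rho_0^{-1}\|$, every nonnegative function $\xi$ of the record up to time $t$ satisfies
\begin{equation}\label{eq:dom}
\EE\big[\xi/\ell_t(\lambda)\big]\le c_0\,\EE_\QQ[\xi].
\end{equation}
The bank with candidates $G=\{\hat\lambda_n\}\subset I$ and positive prior weights has the selection probabilities of~\cite[Section~3.2]{LXDP},
\[
\pi_n(t)=\frac{\pi_n(0)\,\ell_t(\hat\lambda_n)}{\sum_m\pi_m(0)\,\ell_t(\hat\lambda_m)}.
\]
We measure its performance by
\[
\err=\max\big\{|\hat\lambda_n-\lambda| : \pi_n(t)\not\to0\big\},
\]
with $\err=\infty$ if all likelihoods vanish at some time. In each lower bound below, \emph{all} candidates near $\lambda$ are rejected, so the conclusion also holds for the candidate of maximal weight.

A \emph{design} is a random nonempty set $G\subset I$ of at most $\n$ points, independent of the record. When a design is present, $\PP$ includes its randomness.

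\subsection{Rejection rates and identifiability}

\begin{lemma}[Existence of rates]\label{lem:rate}
For every model and every $x\in I$, the limit $\Lambda(x)=\lim_{t\to\infty}t^{-1}\log\ell_t(x)\in[-\infty,\infty)$ exists $\PP$-almost surely, and $\Lambda(\lambda)\ge\max\{0,\Lambda(x)\}$.
\end{lemma}

The proof is in Appendix~\ref{app:rate}; compare~\cite[Section~4]{BAP}. Define the possibly random \emph{rejection rate}
\[
D(x)=\Lambda(\lambda)-\Lambda(x)\in[0,\infty].
\]
It does not depend on $\hat\rho_0>0$, since any two such states are bounded by multiples of each other. From the formula for the weights,
\begin{equation}\label{eq:select}
D(\hat\lambda_n)>\min_mD(\hat\lambda_m)\quad\Longrightarrow\quad\pi_n(t)\to0\ \text{exponentially fast}.
\end{equation}

\begin{assumption}[$\kappa$-separation]\label{asm:sep}
For all $\lambda,x\in I$ with $|x-\lambda|\ge h$ and all $\rho_0$, we have $D(x)\ge\kappa(x-\lambda)^2$ almost surely.
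\end{assumption}

The basic example is the QND model with a single diffusive channel $L_1=\mathsf Z$ of efficiency $\eta>0$. There $Y$ is a Wiener process with a random drift $\pm2\sqrt\eta\lambda$, and
\begin{equation}\label{eq:qnd}
\ell_t(x)=e^{-2\eta x^2t}\big(\hat p_+e^{2\sqrt\eta xY(t)}+\hat p_-e^{-2\sqrt\eta xY(t)}\big),
\end{equation}
where $\hat p_\pm$ are the initial populations of the filter. Thus $D(x)=2\eta(x-\lambda)^2$, only the nearest candidates survive, and the midpoints of $\n$ equal cells give $\err\le h/2$.

\subsection{Complex parameters and jittered grids}

Put $g(y)=8y^2$ for models of coupling type and $g(y)=2|y|$ for models of Hamiltonian type. The difference between these functions accounts for the two orders of accuracy.

\begin{proposition}[Growth off the real axis]\label{prop:growth}
For each $t$, the likelihood has a version that extends to an entire function of the parameter, and for every $R>0$,
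\[
\EE\max_{|z-\lambda|\le R}\frac{|\ell_t(z)|}{\ell_t(\lambda)}\le2c_0\,e^{tg(2R)}.
\]
\end{proposition}

\begin{proof}
The coefficients of~\eqref{eq:lin} are polynomials in $x$, so we may replace $x$ by $z\in\mathbb C$. The Picard iterates are polynomials in $z$. Their successive differences have $L^2(\QQ)$ norms bounded by a summable sequence, locally uniformly in $z$. Hence they converge almost surely in $L^2_{\rm loc}(\mathbb C)$ and, being holomorphic, locally uniformly. This gives the entire extension.

Write $\mathcal L_x(\sigma)=K(x)\sigma+\sigma K(x)^*+\sum_VV(x)\sigma V(x)^*$, where $V$ runs over $\sqrt{\gamma_k}L_k$, $\sqrt{\iota_k}C_k$, $A_k$, and $K=-\ii H-\frac12\sum_VV^*V$. Extend $K$ and $V$ polynomially to complex arguments. On $\mathbb H\oplus\mathbb H$ set
\[
\mathbf K=K(z)\oplus K(\bar z),\qquad\mathbf V=V(z)\oplus V(\bar z),\qquad
\Sigma(0)=\begin{pmatrix}\hat\rho_0&\hat\rho_0\\\hat\rho_0&\hat\rho_0\end{pmatrix}\ge0,
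\]
and let $\Sigma(t)$ solve~\eqref{eq:lin} with $\mathbf K,\mathbf V$ in place of $K,V$. The equation for the block $\Sigma_{12}$ is polynomial in $z$ and equals~\eqref{eq:lin} for $z\in I$. Therefore $\Tr\,\Sigma_{12}(t)=\ell_t(z)$.

Let $y=\Im z$ and $\mathbf R=\mathbf K+\mathbf K^*+\sum\mathbf V^*\mathbf V$. For the coupling type, the two diagonal blocks of $\mathbf R$ equal $(|z|^2-\Re z^2)L_1^*L_1=2y^2L_1^*L_1$, or the same expression with $C_1$. For the Hamiltonian type they are $\pm2yH_1$. In both cases $\mathbf R\le g(y)\Id$.

Now replace $\mathbf K$ by $\mathbf K-\frac12g(y)\Id$, adjoin a level $|\partial\rangle$, and add the unobserved operators $|\partial\rangle\langle e_i|(g(y)\Id-\mathbf R)^{1/2}$ for an orthonormal basis $(e_i)$ of $\mathbb H\oplus\mathbb H$. The result is an ordinary linear SME, whose compression to $\mathbb H\oplus\mathbb H$ is $e^{-tg(y)}\Sigma(t)$. Hence $\Sigma(t)\ge0$ and $\EE_\QQ\Tr\,\Sigma(t)\le2e^{tg(y)}$. Positivity gives $|\Tr\,\Sigma_{12}|\le\frac12\Tr\,\Sigma$, so
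\[
\EE_\QQ|\ell_t(z)|\le e^{tg(\Im z)}.
\]
By Cauchy's formula, the maximum of $|\ell_t|$ on $|z-\lambda|\le R$ is at most twice its mean on $|z-\lambda|=2R$. The claim follows from~\eqref{eq:dom}.
\end{proof}

The next lemma, proved in Appendix~\ref{app:cells}, converts this upper bound into a lower bound on most of the real axis.

\begin{lemma}[Minimum modulus on many cells]\label{lem:cells}
Let $m\ge1$ be an integer, $\Theta>0$, and $f$ an entire function with $f(0)=1$ and $|f(w)|\le e^\Theta$ for $|w|\le8m$. Let $J_1,\dots,J_m\subset[-2m,2m]$ be unit intervals with disjoint interiors. Then for $s\ge300$,
\[
\prod_{k=1}^m\big|\{w\in J_k:\log|f(w)|<-s\Theta\}\big|\le e^{-sm^2/400}.
\]
\end{lemma}

The \emph{jittered design} divides $I$ into $\n$ cells of length $h$ and draws one candidate from each, uniformly and independently.

\begin{theorem}[Accuracy of the jittered design]\label{thm:upper}
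There are absolute constants $c,C>0$ such that, for every $\kappa$-separated model and all $\lambda$ and $\rho_0$, the jittered design satisfies the following bounds.
\begin{itemize}
\item[(i)] For the coupling type, $\PP(\err>rh)\le\exp(-c\kappa r^2\log r)$ whenever $C(1+1/\kappa)\le r\le\n$.
\item[(ii)] For the Hamiltonian type, $\PP(\err>r\sqrt h)\le\exp(-c\kappa r^2)$ whenever $r^2\ge\max\{h,C/\kappa\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Number the cells $1,2,\dots$, starting from one that contains $\lambda$ and moving towards the farther end of $I$. At least $\n/2$ cells receive a number. For $m=1,2,4,\dots$, let group $m$ consist of the cells $m,\dots,2m-1$, provided they all exist. These cells lie within $2mh$ of $\lambda$.

Fix $\Delta>0$, put $s_m=\Delta/(2g(16mh))$, and let $\mathcal M$ be the set of groups with $s_m\ge300$. At integer times $t$, consider $f_t(w)=\ell_t(\lambda+hw)/\ell_t(\lambda)$. By Proposition~\ref{prop:growth} and Markov's inequality, with probability tending to one as $t\to\infty$,
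\[
\max_{|w|\le8m}|f_t(w)|\le\exp\big(2tg(16mh)\big)\qquad\text{for all }m\in\mathcal M.
\]
Condition on such a record. By independence and Lemma~\ref{lem:cells}, the probability that every candidate satisfies $\ell_t(\hat\lambda_n)<e^{-\Delta t}\ell_t(\lambda)$ is at most $\prod_{m\in\mathcal M}e^{-s_mm^2/400}$. Fatou's lemma gives
\begin{equation}\label{eq:best}
\PP\Big(\min_nD(\hat\lambda_n)>\Delta\Big)\le\exp\Big(-\frac1{400}\sum_{m\in\mathcal M}s_mm^2\Big).
\end{equation}
If $\Delta\ge\kappa h^2$, then Assumption~\ref{asm:sep} and~\eqref{eq:select} give $\err\le\sqrt{\Delta/\kappa}$ almost surely outside the event in~\eqref{eq:best}.

For (i), take $\Delta=\kappa r^2h^2$, so that $s_mm^2=\kappa r^2/4096$. If $C$ is large enough, every power of two $m\le\sqrt r$ belongs to $\mathcal M$, and there are at least $\frac12\log_2r$ of them. For (ii), take $\Delta=\kappa r^2h$ and keep only $m=1$, for which $s_1=\kappa r^2/64$.
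\end{proof}

\section{Lower bounds for estimation by filter banks}\label{sec:low}

\subsection{Failure of deterministic grids}

Let $G=\{x_1<\dots<x_M\}\subset I$ and $\eta\in(0,1]$. We attach a ladder with levels $|0\rangle,\dots,|M\rangle$ to the QND qubit of~\eqref{eq:qnd}. Let $S=\sum_{m=1}^M|m-1\rangle\langle m|$. For $\varepsilon\in[0,1]$, define on $\mathbb C^2\otimes\mathbb C^{M+1}$
\begin{equation}\label{eq:ladder}
\begin{gathered}
L=\mathsf Z\otimes(\Id+\varepsilon S),\qquad A=\varepsilon\,\mathsf X\otimes|0\rangle\langle M|,\\
H=\frac{\ii\varepsilon}2\,\Id\otimes\sum_{m=1}^Mx_m^2\big(|m\rangle\langle m-1|-|m-1\rangle\langle m|\big).
\end{gathered}
\end{equation}
The generator is $\mathcal L_x=-\ii[H,\cdot]+x^2\mathcal D_L+\mathcal D_A$. The only record is the homodyne signal $Y$ of $L$, with efficiency $\eta$. This is a model of coupling type. For $\varepsilon=0$ it is a QND model in the sense of~\cite{LXDP}, with likelihood~\eqref{eq:qnd}, and in general its operators differ from those at $\varepsilon=0$ by at most $C\varepsilon$ in norm.

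The operator $K(x)=-\ii H-\frac12x^2L^*L-\frac12A^*A$ acts on the ladder alone and is tridiagonal, with
\begin{equation}\label{eq:rung}
\langle m|K(x)|m-1\rangle=\tfrac\varepsilon2\,(x_m^2-x^2).
\end{equation}
The qubit can flip only from the top level. By~\eqref{eq:rung}, the $m$th candidate regards the $m$th rung as impassable, so it cannot account for a record with repeated flips. The one-way cancellation between a coherent and a dissipative coupling is the mechanism of engineered nonreciprocity~\cite{MC}.

\begin{theorem}[Every deterministic grid can be defeated]\label{thm:det}
Fix $G$, $\eta$ and $h>0$. For all sufficiently small $\varepsilon>0$, the model~\eqref{eq:ladder} is $\eta$-separated and has the following property. For every $\lambda\in I\setminus G$, every $\rho_0$, and every nonempty $G'\subset G$, the weight of $\min G'$ in the bank with candidates $G'$ tends to one almost surely.
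\end{theorem}

\begin{proof}
Let $\Pi_\pm$ be the spectral projections of $\mathsf Z\otimes\Id$. Let $\rho(t)$ be the true conditional state and $W$ the innovation process, so that $dY=dW+\sqrt\eta\lambda\Tr((L+L^*)\rho(t))\,dt$.

\emph{Step 1: for $\lambda\notin G$, we have $Y(t)/t\to0$.} Consider a nonzero subspace invariant under $K(\lambda)$, $L$ and $A$. The $\Pi_\pm$ project onto the generalized eigenspaces of $L$, so they are polynomials in $L$. The subspace is therefore invariant under $\Pi_\pm$ and $\Id\otimes S$, and contains $|{+}\rangle\otimes|0\rangle$ or $|{-}\rangle\otimes|0\rangle$. None of the entries~\eqref{eq:rung} vanishes, so the subspace contains the whole ladder above this vector. Applying $A$ yields the other ladder too. Thus $\mathcal L_\lambda$ is irreducible, and its kernel is spanned by a single state $\rho_\infty$ (see~\cite{BN}).

Conjugation by $\mathsf X\otimes\Id$ commutes with $\mathcal L_\lambda$ and sends $L$ to $-L$. Hence $\Tr((L+L^*)\rho_\infty)=0$, so $L+L^*=\mathcal L_\lambda^*(B)$ for some operator $B$. It follows that $\int_0^t\Tr((L+L^*)\rho(s))\,ds$ differs from the bounded process $\Tr(B\rho(t))-\Tr(B\rho_0)$ by a martingale with quadratic variation $\mathcal O(t)$. The strong law for martingales gives $Y(t)/t\to0$.

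\emph{Step 2: the likelihood of a candidate.} Let $\lambda\notin G$ and $x=x_m$. Let $Q_\pm$ be the product of $\Pi_\pm$ with the projection onto the levels $m,\dots,M$. By~\eqref{eq:rung}, $Q_\pm K(x)=Q_\pm K(x)Q_\pm$. Also $Q_\pm L=Q_\pm LQ_\pm$ and $Q_\pm A=0$. Consequently
\[
\mathcal L_x^*(Q_\pm)=Q_\pm\big(K(x)+K(x)^*+x^2L^*Q_\pm L\big)Q_\pm\le0 .
\]
Moreover $\mathcal L_x^*(\Pi_\pm)=\varepsilon^2(\Pi_\mp-\Pi_\pm)(\Id\otimes|M\rangle\langle M|)$, so
\[
-\varepsilon^2\Pi_\pm\le\mathcal L_x^*(\Pi_\pm)\le\varepsilon^2Q_\mp .
\]
For $Q\in\{\Pi_\pm,Q_\pm\}$ we have $QL+L^*Q=\pm Q\big(2\Id+\varepsilon\,\Id\otimes(S+S^*)\big)Q$. With $\sigma(t)=\Phi_t^x(\hat\rho_0)$, the process $p_Q=\Tr(Q\sigma)$ therefore satisfies
\[
dp_Q=\Tr\big(\mathcal L_x^*(Q)\sigma\big)\,dt\pm2\sqrt\eta\,x\,(1+\varepsilon b_Q)\,p_Q\,dY
\]
for an adapted process $b_Q$ with $|b_Q|\le1$. Let $\mathcal E_Q$ be the stochastic exponential of $\pm2\sqrt\eta x\int(1+\varepsilon b_Q)\,dY$. The drift of $Y$ is bounded, and both $Y(t)$ and $\int_0^tb_Q\,dW$ are $o(t)$. Hence, almost surely,
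\begin{equation}\label{eq:expo}
\sup_{0\le s\le t}\Big|\log\frac{\mathcal E_Q(t)}{\mathcal E_Q(s)}+2\eta x^2(t-s)\Big|\le C\varepsilon t+o(t).
\end{equation}
Variation of constants gives $p_{Q_\pm}\le\mathcal E_{Q_\pm}$, and then
\[
p_{\Pi_\pm}(0)\,e^{-\varepsilon^2t}\,\mathcal E_{\Pi_\pm}(t)\le p_{\Pi_\pm}(t)\le\mathcal E_{\Pi_\pm}(t)+\varepsilon^2\int_0^t\frac{\mathcal E_{\Pi_\pm}(t)}{\mathcal E_{\Pi_\pm}(s)}\,\mathcal E_{Q_\mp}(s)\,ds .
\]
Since $\ell_t(x)=p_{\Pi_+}(t)+p_{\Pi_-}(t)$, estimate~\eqref{eq:expo} yields $|\Lambda(x_m)+2\eta x_m^2|\le C\varepsilon$. For $\varepsilon$ below a threshold independent of $\lambda$ and $\rho_0$, we obtain $\Lambda(x_1)>\dots>\Lambda(x_M)$. By~\eqref{eq:select}, every bank $G'\subset G$ selects its smallest candidate.

\emph{Step 3: separation.} Fix $T>0$. Let $k_\varepsilon(\lambda,x,\rho,\hat\rho)$ be the relative entropy of the record on $[0,T]$ generated by $(\lambda,\rho)$ with respect to the record generated by $(x,\hat\rho)$. By Girsanov's theorem, it is half the expected time integral of the squared difference of the two filtered drifts. The two filters solve a stochastic differential equation with smooth coefficients on a compact set. Hence $k$ is jointly continuous in $(\varepsilon,\lambda,x,\rho,\hat\rho)$ on its compact domain.

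At $\varepsilon=0$ we use~\eqref{eq:qnd}. Keeping only the term whose sign matches the drift shows that the true log-likelihood has mean at least $2\eta\lambda^2T-\log2$. The other log-likelihood is at most $2\sqrt\eta x|Y(T)|-2\eta x^2T$, and $\EE|Y(T)|\le2\sqrt\eta\lambda T+\sqrt T$. Thus
\[
k_0\ge2\eta T(x-\lambda)^2-2\bar\lambda\sqrt T-\log2 .
\]
Choosing first $T$ large and then $\varepsilon$ small gives $k_\varepsilon/T\ge2\eta(x-\lambda)^2-\eta h^2$ for all $\lambda,x,\rho,\hat\rho$.

The increments of $\log\big(\Tr\,\Phi^\lambda_t(\rho_0)/\ell_t(x)\big)$ over consecutive intervals of length $T$ have bounded variances, and their conditional means are values of $k_\varepsilon(\lambda,x,\cdot,\cdot)$. The strong law for martingales, together with $\Tr\,\Phi_t^\lambda(\rho_0)\le c_0\ell_t(\lambda)$, gives $D(x)\ge2\eta(x-\lambda)^2-\eta h^2$. This is at least $\eta(x-\lambda)^2$ when $|x-\lambda|\ge h$.
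\end{proof}

\begin{remark}
The selected value does not depend on $\lambda\in I\setminus G$, so the worst-case error of every deterministic grid is at least $|I|/2$. Refinement in the manner of~\cite[Algorithm~1]{LXDP} or~\cite[Section~5]{BAP} does not help within a bounded number of rounds. Consider any deterministic procedure that chooses each finite grid, and its final answer, from the earlier long-time selections. Follow the branch on which the smallest candidate always wins, and let $G$ be the union of the grids on that branch. On the model~\eqref{eq:ladder}, the procedure gives the same answer for all $\lambda\notin G$.
\end{remark}

\subsection{Repeated experiments as stochastic master equations}

The lower bounds for random designs use systems that are repeatedly prepared and measured. An \emph{experiment} consists of:
\begin{itemize}
\item a finite-dimensional space $\mathbb K$ with generators $\mathcal L_x=-\ii[H,\cdot]+x^2\mathcal D_L$, $\|L\|\le2$ (coupling type), or $\mathcal L_x=-\ii[H_0+xH_1,\cdot]$, $\|H_1\|\le1$ (Hamiltonian type);
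\item a unit vector $\psi$ and an operator $0<E<\Id$;
\item a duration $\tau$, which is a sum of $\mathbf s$ independent exponential variables of rate $\nu$.
\end{itemize}
Let $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and define
\[
p(x,\tau)=\Tr\big(E\,e^{\tau\mathcal L_x}(|\psi\rangle\langle\psi|)\big),\qquad D_1(x)=\frac{\EE\,d\big(p(\lambda,\tau),p(x,\tau)\big)}{\EE\,\tau}.
\]
In qubit experiments we always take $\mathsf Z\psi=\psi$ and $E=\frac12\Id+\frac18\mathsf Z$. Taylor's formula gives
\begin{equation}\label{eq:kl}
\frac{(u-v)^2}{32}\le d\Big(\frac12+\frac u8,\frac12+\frac v8\Big)\le\frac{(u-v)^2}{30},\qquad u,v\in[-1,1].
\end{equation}
Concatenating runs by reset maps, as in~\cite[Section~2.4]{Six}, turns an experiment into a model.

\begin{lemma}[Embedding]\label{lem:embed}
There are $\kappa_0,\kappa_1>0$, depending only on $I$, such that every experiment gives a model of the same type and of dimension $\mathbf s\dim\mathbb K+2$ for which, almost surely,
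\[
\kappa_0(x-\lambda)^2\le D(x)-\tfrac12D_1(x)\le\kappa_1(x-\lambda)^2\qquad(x,\lambda\in I).
\]
In particular, this model is $\kappa_0$-separated.
\end{lemma}

\begin{proof}
Give the experiment the index $1$. Introduce a reference qubit experiment, with index $0$ and $\mathbf s=\nu=1$. For the coupling type, take $H=0$ and let $L$ be the lowering operator, so that $\langle\mathsf Z\rangle=2e^{-x^2\tau}-1$. For the Hamiltonian type, take $H=x\mathsf X/2$, so that $\langle\mathsf Z\rangle=\cos x\tau$. In both cases the map $x\mapsto\langle\mathsf Z\rangle\in L^2(e^{-\tau}d\tau)$ is injective and continuously differentiable on $I$, with nonvanishing derivative. It is therefore bi-Lipschitz. By~\eqref{eq:kl}, the reference rate satisfies $2\kappa_0(x-\lambda)^2\le D_0(x)\le2\kappa_1(x-\lambda)^2$.

Let $\mathbb H=\bigoplus_{j=0,1}\mathbb C^{\mathbf s_j}\otimes\mathbb K_j$. Take the direct sums of the Hamiltonians and of the operators $L$, acting on the second factors, and leave the channel $L$ unobserved ($\eta_1=0$). The first factors serve as clocks, driven by the unobserved operators $\sqrt{\nu_j}\,|s+1\rangle\langle s|\otimes\Id$ for $1\le s<\mathbf s_j$. Put $E_j^+=E_j$ and $E_j^-=\Id-E_j$, and add four counters with
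\[
\mathcal J_{j,\pm}(\rho)=\nu_j\Tr\big[(|\mathbf s_j\rangle\langle\mathbf s_j|\otimes E_j^\pm)\rho\big]\,\rho_*,\qquad\rho_*=\bigoplus_jw_j\,|1\rangle\langle1|\otimes|\psi_j\rangle\langle\psi_j|.
\]
Here the probabilities $w_j$ are proportional to $1/\EE\tau_j$. These maps are completely positive, and their Kraus operators serve as the $C_{\bar k}$, with $\iota_{\bar k}=1$, $\zeta_{k,\bar k}\in\{0,1\}$ and $\theta_k=0$.

After the first click, the record consists of independent runs. Each run performs experiment $j$ with probability $w_j$, and reveals $j$, the duration and the outcome. Only the outcome probabilities depend on $x$. The record up to the first click contributes a positive finite factor to the likelihood, since $\hat\rho_0>0$ and $E_j^\pm>0$. By the strong law of large numbers,
\[
D(x)=\frac{\sum_jw_j\,\EE\tau_j\,D_j(x)}{\sum_jw_j\,\EE\tau_j}=\tfrac12\big(D_0(x)+D_1(x)\big).\qedhere
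\]
\end{proof}

\subsection{Estimating a coupling strength with a random grid}

Against a random design, we guess the positions of the candidates near $\lambda$ and build a measurement outcome that is likely under $\lambda$ but almost impossible near each guess. This is a many-point version of Kennedy's nulling receiver~\cite{Kennedy}, written in the Bargmann representation~\cite{Bargmann}. The outcome amplitude can have a zero of order $k$ at the $k$th guess. That guess then needs only the precision $he^{-Cr^2/k}$, and summing over $k$ produces the logarithm.

\begin{theorem}[Optimality of the failure probability]\label{thm:tail}
For every design and every $r$ with $C\le r\le c\,\n$, there are a $\kappa_0$-separated model of coupling type and a value $\lambda\in I$ such that, for every $\rho_0$,
\[
\PP(\err>rh)\ge\exp(-Cr^2\log r).
\]
\end{theorem}

\begin{proof}
Put $R=rh$. A constant $B\ge1$, depending only on $I$, is fixed in Step~5, after which the upper bound $c$ on $r/\n$ is taken sufficiently small.

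\emph{Step 1: the true value.} Call $y\in I$ \emph{sparse} if, for every $k\le|G|$, the $k$th nearest point of $G$ is at distance at least $kh/16$ from $y$. A point that is not sparse lies in an open interval whose length is at most $h/8$ times the number of candidates it contains. Any compact set of such points is covered by finitely many of these intervals with overlap at most two. So the points that are not sparse have measure at most $\n h/4=|I|/4$. By Fubini's theorem, some $\lambda$ in the left half of $I$ is sparse with probability at least $1/2$. Fix this $\lambda$ and set
\[
\beta(x)=(\lambda^2/x^2-1)(1-e^{-x^2/2}).
\]
There is $b\ge1$, depending only on $I$, such that on $I$,
\[
|\beta(x)|\ge|x-\lambda|/b,\qquad|\beta'(x)|\le b,\qquad|\lambda^2/x^2-1|\le b|x-\lambda|.
\]
The interval $J=[\lambda+2b^2R,\lambda+(2b^2+2)R]$ lies in $I$ for small $c$. If $G$ misses $J$ with probability at least $1/4$, the theorem follows by taking the midpoint of $J$ as the true value, in any model of coupling type from Lemma~\ref{lem:embed}. We may therefore assume that the event $\mathcal A_1=\{\lambda\text{ is sparse and }G\cap J\ne\emptyset\}$ has probability at least $1/4$.

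\emph{Step 2: the guesses.} On $\mathcal A_1$, list the candidates within distance $R$ of $\lambda$ as $y_1,\dots,y_{\mathbf k}$, in order of distance. Then $\mathbf k\le16r$. Put $T=Br^2$. For each $k\le16r$, partition $[\lambda-R,\lambda+R]$ into at most $3re^{T/k}$ intervals of length at most $he^{-T/k}$. Record the value of $\mathbf k$ and, for each $k\le\mathbf k$, the interval of the $k$th partition that contains $y_k$. The number of possible patterns is at most
\[
\prod_{k\le16r}\big(1+3re^{T/k}\big)\le\exp(CBr^2\log r).
\]
Hence the pattern is constant on an event $\mathcal A_2\subset\mathcal A_1$ of probability at least $\frac14\exp(-CBr^2\log r)$. Let $x_1,\dots,x_{\mathbf k}$ be the values of the $y_k$ at one fixed outcome in $\mathcal A_2$. Then
\begin{equation}\label{eq:guess}
kh/16\le|x_k-\lambda|\le R,\qquad|y_k-x_k|\le he^{-T/k}\ \text{ on }\mathcal A_2.
\end{equation}

\emph{Step 3: the dynamics.} Let $M=\lceil(96b/h)^2\rceil$, which is of order $\n^2$. Let $a$ be the annihilation operator of an oscillator, $P$ the projection onto $\mathbb K=\mathrm{span}\{|0\rangle,\dots,|M\rangle\}$, and $a_M=PaP$. Take
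\[
L=\Id+\frac{a_M}{\sqrt M},\qquad H=\frac{\ii\lambda^2}{2\sqrt M}(a_M^*-a_M),\qquad\psi=|0\rangle .
\]
Then $\|L\|\le2$ and
\[
\mathcal L_x=\frac{x^2}M\,\mathcal D_{a_M}+\frac{\lambda^2-x^2}{2\sqrt M}\,[a_M^*-a_M,\,\cdot\,].
\]
With $a$ in place of $a_M$, the state at time $t$ would be the coherent state $|\alpha_t\rangle$ of real amplitude $\alpha_t=\sqrt M(\lambda^2/x^2-1)(1-e^{-x^2t/(2M)})$. At $t=M$ this amplitude is $\alpha(x):=\sqrt M\beta(x)$.

Suppose $x\in I$ and $|x-\lambda|\le(2b^2+2)R$. For small $c$ we have $\alpha_t^2\le e^{-5}M$, and therefore
\[
|\langle M+1|\alpha_t\rangle|\le\big(e\alpha_t^2/(M+1)\big)^{(M+1)/2}\le e^{-2M}.
\]
Now $Pa=a_M+\sqrt{M+1}\,|M\rangle\langle M+1|$, $Pa^*=a_M^*$ and $Pa^*a=a_M^*a_M$. So $P|\alpha_t\rangle\langle\alpha_t|P$ solves $\dot\rho=\mathcal L_x(\rho)$ up to a term of trace norm at most $Ce^{-2M}$. The maps $e^{t\mathcal L_x}$ contract the trace norm. By Duhamel's formula, the error at time $M$ is at most $CMe^{-2M}\le e^{-M}$.

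\emph{Step 4: the measurement.} By~\eqref{eq:guess} and the choice of $M$, we have $6k\le|\alpha(x_k)|\le b\sqrt MR$. Define
\[
F(z)=\prod_{k=1}^{\mathbf k}\Big(1-\frac{z^4}{\alpha(x_k)^4}\Big)^k=\sum_jF_jz^j .
\]
Its degree $2\mathbf k(\mathbf k+1)$ is at most $M$ for small $c$. Put $u=|z|/6$. Comparing the $k$th term with an integral over $[k-\frac12,k]$ gives
\begin{equation}\label{eq:type}
\sum_kk\log\Big(1+\frac{|z|^4}{\alpha(x_k)^4}\Big)\le4\int_0^\infty s\log\Big(1+\frac{u^4}{s^4}\Big)ds=2\pi u^2\le\frac{|z|^2}4 .
\end{equation}
Hence $\sum_jF_j^2\,j!=\pi^{-1}\int_{\mathbb C}|F(z)|^2e^{-|z|^2}\,d^2z\le2$. The vector $\phi=\frac12\sum_jF_j\sqrt{j!}\,|j\rangle$ lies in $\mathbb K$ and has $\|\phi\|^2\le1/2$. Its overlap with a coherent state of real amplitude $\alpha$ is $\frac12F(\alpha)e^{-\alpha^2/2}$.

Take $E=|\phi\rangle\langle\phi|+2e^{-M}\Id$, so that $0<E\le\frac34\Id$. By Step~3, for $|x-\lambda|\le(2b^2+2)R$,
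\begin{equation}\label{eq:p}
0\le p(x,M)-\tfrac14F(\alpha(x))^2e^{-\alpha(x)^2}\le3e^{-M}.
\end{equation}
In particular $p(\lambda,M)\ge1/4$.

On $\mathcal A_2$ we have $|\alpha(y_k)-\alpha(x_k)|\le Ce^{-T/k}$. Since $T/k\ge r/16$ and $r$ is large,
\[
\big|1-\alpha(y_k)^4/\alpha(x_k)^4\big|\le e^{-T/(2k)}.
\]
Bounding the other factors of $F$ by~\eqref{eq:type} gives $|F(\alpha(y_k))|\le\exp(-T/2+\alpha(y_k)^2/4)$. For small $c$ we have $M\ge T+2$, so~\eqref{eq:p} yields $p(y_k,M)\le e^{-T}$. Thus
\begin{equation}\label{eq:near}
d\big(p(\lambda,M),p(y_k,M)\big)\ge T/4-\log2 .
\end{equation}
For $x\in J$, on the other hand, $|\alpha(x)|\ge2b\sqrt MR\ge2|\alpha(x_k)|$ for every $k$, so $|F(\alpha(x))|\ge1$. Also $\alpha(x)^2\le Cr^2$. Hence $\frac14e^{-Cr^2}\le p(x,M)\le\frac34$, and
\begin{equation}\label{eq:far}
d\big(p(\lambda,M),p(x,M)\big)\le Cr^2,
\end{equation}
with $C$ independent of $B$.

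\emph{Step 5: comparison.} Let $\tau$ have $\mathbf s$ stages of rate $\mathbf s/M$. Then $\EE\tau=M$, and $\tau\to M$ in probability as $\mathbf s\to\infty$. The function $d(p(\lambda,\tau),p(x,\tau))$ is bounded and continuous in $(x,\tau)$. For large $\mathbf s$, its expectation is therefore within $1$ of its value at $\tau=M$, uniformly in $x\in I$. Apply Lemma~\ref{lem:embed} to this experiment. By~\eqref{eq:near}, \eqref{eq:far} and $R^2\le Cr^2/M$, on $\mathcal A_2$ we have
\[
2MD(y_k)\ge Br^2/4-2\quad(k\le\mathbf k),\qquad2MD(x)\le B_1r^2\quad(x\in J),
\]
where $B_1$ depends only on $I$. Fix $B=4B_1+12$. On $\mathcal A_2$ there is a candidate in $J$, and its rejection rate is smaller than that of every candidate within $R$ of $\lambda$. By~\eqref{eq:select}, $\err>R$ almost surely on $\mathcal A_2$.
\end{proof}

\subsection{Estimating a Hamiltonian parameter}

The last construction is a slow Rabi experiment. A nearby candidate predicts oscillations of almost the right amplitude but with the wrong phase. A more distant candidate that predicts a smaller amplitude fits the record better.

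\begin{theorem}[Square-root barrier]\label{thm:ham}
Let $\n\ge C$. For every design there are a four-level, $\kappa_0$-separated model of Hamiltonian type and a value $\lambda\in I$ such that, for every $\rho_0$,
\[
\PP\big(\err>c/\sqrt\n\big)\ge1/4 .
\]
\end{theorem}

\begin{proof}
Consider the qubit experiment with Hamiltonian $\frac12\big((x-x_0)\mathsf Z+\Omega\mathsf X\big)$ and an exponential duration of rate $\nu$. The numbers $x_0$, $\Omega$ and $\nu$ are chosen below. For $x=x_0+\Omega u$, Rabi's formula gives
\[
\langle\mathsf Z\rangle=z_u(\tau)=1-q_u+q_u\cos\omega_u\tau,\qquad q_u=\frac1{1+u^2},\quad\omega_u=\Omega\sqrt{1+u^2}.
\]
Let $u\ne v$ lie in $[1/2,2]$. Every nonzero frequency in $(z_u-z_v)^2$ is at least $\Omega|u-v|/3$, and $\EE\cos\omega\tau=\nu^2/(\nu^2+\omega^2)$. Hence
\[
\EE(z_u-z_v)^2=\mathsf V(u,v)+\mathcal O\Big(\frac{\nu^2}{\Omega^2(u-v)^2}\Big),\qquad\mathsf V(u,v)=(q_u-q_v)^2+\frac{q_u^2+q_v^2}2 ,
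\]
with an absolute implied constant. Observe that
\[
\frac{\mathsf V(1,1)}{32}=\frac1{128}>\frac1{144}=\frac{\mathsf V(1,\sqrt2)}{30}.
\]
By~\eqref{eq:kl} and continuity, there are absolute constants $\delta\in(0,1/10)$ and $b,B>0$ with the following property. Put $J_1=x_0+\Omega[1,1+\delta]$ and $J_2=x_0+\Omega[\sqrt2,\sqrt2+\delta]$. Then
\begin{equation}\label{eq:hedge}
\lambda\in J_1,\quad B\nu\le|x-\lambda|\le\delta\Omega,\quad x'\in J_2\quad\Longrightarrow\quad D_1(x)\ge D_1(x')+2b\nu .
\end{equation}
Set $\nu=\delta h/(32B)$ and $\Omega=\sqrt{b\nu/\kappa_1}$. Thus $\Omega$ is of order $\n^{-1/2}$, and $2\Omega\le|I|$ for $\n\ge C$. Lemma~\ref{lem:embed} gives a four-level model. Since $\kappa_1(x'-\lambda)^2<\kappa_1\Omega^2=b\nu$, the hypotheses of~\eqref{eq:hedge} imply $D(x)>D(x')$.

The interval $I$ contains at least $|I|/(4\Omega)$ disjoint open intervals of length $2\Omega$. Choose $x_0$ so that $J_0=(x_0,x_0+2\Omega)\subset I$ and $\EE|G\cap J_0|\le4\Omega/h$. If $G$ misses $J_2$ with probability at least $1/2$, take the midpoint of $J_2$ as the true value. Then $\err>\delta\Omega/2$ with that probability.

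Otherwise, draw $\lambda$ uniformly from $J_1$. The probability that some point of $G\cap J_0$ lies within $B\nu$ of $\lambda$ is at most
\[
\frac{4\Omega}h\cdot\frac{2B\nu}{\delta\Omega}=\frac14 .
\]
Fix a value $\lambda\in J_1$ for which this bound holds. With probability at least $1/4$, the design meets $J_2$ and has no such point. On that event, every candidate within $\delta\Omega$ of $\lambda$ satisfies the hypotheses of~\eqref{eq:hedge} and is rejected by~\eqref{eq:select}. Hence $\err>\delta\Omega$.
\end{proof}

We can now combine the upper and lower bounds. For each type, let
\[
\mathsf F_\n(\epsilon)=\inf_{\text{designs}}\ \sup\ \PP(\err>\epsilon),
\]
where the supremum runs over all $\kappa$-separated models of that type, of any finite dimension, and over all $\lambda$ and $\rho_0$. Theorems~\ref{thm:upper}, \ref{thm:tail} and~\ref{thm:ham} give the following.

\begin{corollary}[Minimax accuracy of a filter bank]
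Let $0<\kappa\le\kappa_0$. There are $c,C>0$, depending only on $I$ and $\kappa$, such that:
\begin{itemize}
\item[(i)] for the coupling type and $C\le r\le c\,\n$,
\[
\exp(-Cr^2\log r)\le\mathsf F_\n(rh)\le\exp(-cr^2\log r);
\]
\item[(ii)] for the Hamiltonian type and $\n,r\ge C$,
\[
\mathsf F_\n(c/\sqrt\n)\ge1/4,\qquad\mathsf F_\n(r/\sqrt\n)\le\exp(-cr^2).
\]
\end{itemize}
The jittered design attains both upper bounds.
\end{corollary}

\section{Conclusion}

For normalized, quadratically separated models, the $1/\n$ accuracy of QND filter banks extends to the coupling strengths of all finite-dimensional jump--diffusion SMEs, provided the candidates are randomized. No deterministic grid gives a guarantee that is uniform over this class. To reach a small accuracy $\epsilon$ with fixed high confidence, a single random bank needs of order $1/\epsilon$ filters for a coupling strength and of order $1/\epsilon^2$ filters for a Hamiltonian parameter.

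The examples for coupling strengths have dimension growing with the size of the bank, and we have not determined the best guarantee for deterministic grids at a fixed dimension. Detection efficiencies, several unknown parameters and finite observation times are also outside the scope of these results.

\appendix

\section{Existence of the likelihood rates}\label{app:rate}

We use the multiplicative ergodic theorem in the following form~\cite[Theorem~1.6]{Ruelle}. Let $\vartheta$ preserve a probability measure, and let $\Phi$ be a random matrix, not necessarily invertible, with $\log^+\|\Phi\|$ integrable. Then, almost surely, for every vector $v$, the sequence $m^{-1}\log\|(\Phi\circ\vartheta^{m-1})\cdots(\Phi\circ\vartheta)\Phi v\|$ converges in $[-\infty,\infty)$.

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Let $\PP_\rho$ be the law of the record with parameter $\lambda$ and initial state $\rho$, and let $\vartheta$ shift the increments of the record by one unit of time. The law $\PP_\rho$ is affine in $\rho$, and its image under $\vartheta$ is $\PP_{e^{\mathcal L_\lambda}(\rho)}$. Let $\bar\rho$ be a limit point of the Ces\`aro means of the states $e^{j\mathcal L_\lambda}(\rho_0)$. Then $\PP_{\bar\rho}$ is $\vartheta$-invariant.

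Both $\Phi_1^x$ and the density of $\PP_{\bar\rho}$ at time $1$ lie in $L^2(\QQ)$, so the theorem applies to $\Phi^x_1$. Let $\mathcal A$ be the event on which its conclusion holds. Along a subsequence, the Ces\`aro means of $\PP(\vartheta^{-j}\mathcal A)$ tend to $\PP_{\bar\rho}(\mathcal A)=1$. Hence, $\PP$-almost surely, the record lies in $\vartheta^{-j}\mathcal A$ for some $j$. Taking $v=\Phi_j^x(\hat\rho_0)$ and using the trace norm proves convergence along the integers.

If $\ell_t(x)$ ever vanishes, it stays zero. Until then, $\log\ell_t(x)$ is the sum of a bounded drift, a continuous martingale with bounded rate of quadratic variation, and jumps that are bounded above and occur with bounded intensity. Its largest increase within $[m,m+1]$ therefore has a second moment bounded in $m$, and is $o(m)$ almost surely. Comparing $\ell_t(x)$ with its values at the two neighbouring integers extends the convergence to real $t$.

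Finally, apply~\eqref{eq:dom} with $\xi=1$ and with $\xi=\ell_t(x)$. Markov's inequality and the Borel--Cantelli lemma give $\Lambda(\lambda)\ge\max\{0,\Lambda(x)\}$.
\end{proof}

\section{A minimum modulus estimate}\label{app:cells}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $w_1,\dots,w_N$ be the zeros of $f$ in $|w|<4m$, with multiplicity. Jensen's formula gives $N\le\Theta/\log2$. Divide $f$ by the Blaschke product $\prod_i4m(w-w_i)/(16m^2-\bar w_iw)$. The quotient has no zeros in this disc, is bounded there by $e^\Theta$, and has modulus at least $1$ at the origin. By Harnack's inequality, its modulus is at least $e^{-2\Theta}$ for $|w|\le2m$. For such $w$, it follows that
\[
\log|f(w)|\ge-2\Theta-\sum_i\log\frac{6m}{|w-w_i|}.
\]
Let $d_{ik}\le6m$ be the distance from $w_i$ to $J_k$, and put
\[
b_k=\sum_i\log\frac{6m}{\max\{1,d_{ik}\}},\qquad N_k=\#\{i:d_{ik}\le1\},\qquad U_k(w)=\sum_{i:\,d_{ik}\le1}\log^+\frac1{|w-w_i|}.
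\]
Then $\log|f|\ge-2\Theta-b_k-U_k$ on $J_k$.

For each $i$ and each $u\ge1$, at most $4u$ indices $k$ have $d_{ik}\le u$. Thus $\sum_kN_k\le4N$, and integrating against $du/u$ over $[1,6m]$ gives $\sum_kb_k\le24mN$. Consequently, at least $m/2$ indices satisfy both $b_k\le96N$ and $N_k\le16N/m$.

Fix such an index. Since $2+96/\log2\le s/2$, the set in the statement is contained in $\{w\in J_k:U_k(w)>s\Theta/2\}$. This set is empty if $N_k=0$. Otherwise, convexity gives
\[
\int_{J_k}e^{U_k(w)/(2N_k)}\,dw\le\sup_{w'\in\mathbb C}\int_{J_k}\max\{1,|w-w'|^{-1/2}\}\,dw\le3 .
\]
By Markov's inequality, the set has measure at most
\[
3e^{-s\Theta/(4N_k)}\le3e^{-sm(\log2)/64}\le e^{-sm/200}.
\]
Multiply over these indices and bound the remaining factors by $1$.
\end{proof}

\end{document}
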